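\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{paralist}
\usepackage{natbib}
\usepackage{fullpage}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{defn}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}
\newcommand{\orc}{\mathcal{O}}
\newcommand{\eps}{\epsilon}
\newcommand{\xray}{\textsc{Xray}}
\DeclareMathOperator{\capp}{cap}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\spn}{span}

\title{Noise-robust Conical Hull Algorithms\\ from Linear Optimization Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
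The \xray{} algorithm for separable non-negative matrix factorization turns any exterior point into a new extreme ray by maximizing a linear function. On exact data with $r$ extreme rays it therefore needs only $r$ exterior points. We show that arbitrarily small noise can raise this number to $2^{\Omega(r)}$, and we give a deterministic polynomial-time detection step that brings it back to $r$. If a convex set in $\R^m$ is within $\eps$ of a polytope with $r$ vertices, then at most $r$ iterations can start from a point farther than $\mathrm{poly}(r)\sqrt m\,\eps$ from the current hull, however these points are chosen. The algorithm is told neither $r$ nor $\eps$, never discards a point, and assumes nothing about conditioning. It reads the set only through approximate linear optimization, so there may be infinitely many columns. The factor $\sqrt m$ is necessary in this model, up to a logarithm, and it disappears for explicit matrices. As an application, a maximum of $r$ affine functions can be learned from adversarially noisy value queries in polynomial time, under any distribution, with $r$ pieces and with error linear in the noise up to a logarithm. The main tool is an isolation lemma for convex sets that tolerates noise.
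\end{abstract}

\section{Introduction}
Non-negative matrix factorization (NMF) seeks to write a matrix $X\in\R_+^{m\times n}$ as $WH$, with non-negative factors of small inner dimension $r$. The problem is NP-hard \citep{vavasis}. It becomes tractable when $X$ is \emph{separable}, meaning that the columns of $W$, called anchors, occur among those of $X$ \citep{donoho,arora}. If the columns are rescaled to lie on a hyperplane, the anchors are the vertices of their convex hull $K$.

The \xray{} algorithm of \citet{kumar} builds this hull one vertex at a time. It takes a column outside the current cone, projects it to get a residual direction $u$, and adds the point of $K$ that maximizes $\ip{u}{\cdot}$. This scheme has unusual strengths. Any exterior point will do. There is nothing to tune, the solutions for different $r$ are nested, and the anchors may be linearly dependent. Moreover, the detection step only maximizes linear functions, so it does not need a list of the columns. All of this is proved for exact data, and \citet{kumar} leave the analysis under noise open. We ask whether these properties can be kept under the following hypothesis alone.

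\begin{defn}\label{def:sep}{\bf Near-separability:}
A compact convex set $K$ is $(r,\eps)$-separable if it is within Hausdorff distance $\eps$ of the convex hull of a set $W$ of at most $r$ points.
\end{defn}

The points of $W$ may be dependent, close together, or far from unique. They need not be identifiable, so the goal is to find $r$ points whose hull fits $K$ nearly as well as $W$ does.

\medskip
{\bf Related Work}: The exact algorithm goes back to \citet{clarkson94} and \citet{dula}. The noise analyses of \citet{arora}, \citet{bittorf}, \citet{gv}, \citet{snpa} and \citet{barbarino} concern explicit matrices. They require the noise to be small compared with a singular value of $W$, or with the distance from each anchor to the hull of the others. The closest work without such an assumption is that of \citet{bhr}, extended to cones by \citet{vanbuskirk}. For an explicit $(r,\eps)$-separable set in the unit ball, repeatedly adding the farthest point gives error $O(\eps^{1/3})$ with $O(r/\eps^{2/3})$ points. A reweighting method after \citet{clarkson93}, which needs the list of points and the value of $\eps$, gives error $\eps$ with $O(mr\log r)$ points when $W$ consists of input points. \citet{bkk} learn a polytope from a noisy optimization oracle without exterior points, and reach error $\delta$ with $(mr)^{\mathrm{poly}(1/\delta)}$ queries. In the plane, optimizing in the direction normal to a face of the current hull is the Chord algorithm, which \citet{ddy} compare with the best polygon. For linear subspaces in place of cones, \citet{binev} compare greedy selection with the optimum. We know of no earlier polynomial-time oracle algorithm that uses $r$ points and has error linear in $\eps$.

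Several of our ingredients are borrowed. Finding anchors by maximizing a convex function is the idea of \citet{gv}. Our function is a relative of the volumetric barrier of \citet{vaidya}, and we maintain it by the exchange method for barycentric spanners \citep{awerbuch}. Points are compared by ratios of slacks, as in the use of Macbeath regions and the Hilbert metric for polytope approximation \citep{abdelkader}. The word isolation refers to \citet{mvv}, where a random perturbation makes a discrete optimum unique.

\medskip
{\bf Contributions}: We answer the question negatively for the published detection step, and positively for a new one.
\begin{compactitem}[$\circ$]
\item With the new step, at most $r$ iterations start from an exterior point at distance more than $O(r^7+r^5\sqrt m)\,\eps$ from the current hull (Theorem~\ref{thm:main}). The exterior points may be chosen by an adversary. One run satisfies this bound for every pair $(r,\eps)$ at once, with $\eps$ as small as the accuracy of the oracle. If $r$ and $\eps$ are known, the factor is $O(r^4+r^2\sqrt m)$.
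\item The step is deterministic and uses only approximate linear optimization over $K$. Its cost is polynomial in $m$ and in the number of bits of accuracy.
\item For an explicit matrix the term $\sqrt m$ disappears. We obtain one ordering of the columns whose first $r$ entries are within a factor $\mathrm{poly}(r)$ of the best $r$ columns, for all $r$ (Corollary~\ref{cor:nmf}).
\item The variants \emph{rand}, \emph{max} and \emph{dist} of \xray{} can take $2^{\Omega(r)}$ iterations under arbitrarily small noise, even when the anchors are well separated (Theorem~\ref{thm:xray}). In the oracle model, every efficient algorithm loses a factor $\Omega(\sqrt{m/\log m})$, already for $r=2$ (Theorem~\ref{thm:dim}).
\item Random samples can replace the exterior points. This gives proper, distribution-free learning of max-affine functions from noisy values (Corollary~\ref{cor:affine}).
\end{compactitem}

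\section{Robust Conical Hull Algorithms}

{\bf An informal description}: A residual direction $u$ may be normal to a large face of the unknown polytope. Noise then decides which point of the face is returned, and a point in the middle of a face does not replace any vertex. The tie has to be broken by changing $u$. The change must be large enough to overcome the noise, yet small enough that the answer stays outside the current hull. No fixed scale suits all directions, because the polytope may be long in some and thin in others.

We let the current point $x$ choose the scales. We keep a basis of nearly supporting hyperplanes of $K$ and measure each in units of its slack at $x$. The determinant of this normalized basis is large near corners of $K$, and we increase it by local search. At a local maximum, the points that are almost optimal for a certain direction $u'$ all have about the same slack as $x$, for every hyperplane. One of them is an anchor, so any of them can take the place of that anchor from then on.

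\medskip
{\bf Caps, Margins and Oracles}: Norms are Euclidean, logarithms are natural, and $B$ is the unit ball of $\R^m$. Let $K\subseteq B$ be non-empty, compact and convex, and let $D\subseteq B$ be a convex body of directions. Write
\[
h(v)=\max_{y\in K}\ip vy,\qquad g(v,y)=h(v)-\ip vy .
\]
A point $y$ is \emph{$\alpha$-admissible} if $g(v,y)\ge-\alpha$ for all $v\in D$. For $D=B$ this says $\dist(y,K)\le\alpha$. The \emph{cap} of depth $\alpha$ in direction $u\in D$ is
\[
\capp(u,\alpha)=\{y\in\R^m:\ y\text{ is $\alpha$-admissible and } g(u,y)\le\alpha\}.
\]
We access $K$ through an oracle $\orc$ of accuracy $\eta\in(0,1]$. On the query $u\in D$ it returns some point of $\capp(u,\eta)\cap B$, chosen adversarially. We call $K$ \emph{$(r,\eps)$-separable} if some set $W$ of at most $r$ points satisfies $|h(v)-\max_{w\in W}\ip vw|\le\eps$ for all $v\in D$. For $D=B$ this is Definition~\ref{def:sep}. Such a set $W$ meets every cap of depth at least $\eps$.

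The algorithm keeps a list $A$ of oracle answers. In each iteration it receives a direction $u\in D$ and appends one point to $A$. The \emph{margin} of the iteration is $\rho=\min_{x\in A}g(u,x)$, taken before the point is appended. We set $\rho=2$ when $A$ is empty, and $\rho\le2$ always holds. If $y\in K$ is projected onto $\conv(A)$ or onto $\cone(A)$, and $u$ is the normalized residual, then $\rho$ is at least the length of the residual.

We treat two settings together.
\begin{compactitem}[$\circ$]
\item \emph{Euclidean setting.} Here $D=B$, $\beta=1$ and $k=\min\{m,r\}$. We put $\mu=1$ if $K$ is the hull of an explicit list, and $\mu=\sqrt m$ otherwise.
\item \emph{General setting.} Here $D$ is given by a separation routine and contains a known ball of radius $\beta$. We put $k=m$ and $\mu=1$.
\end{compactitem}
Throughout, $L=\log(4/(\beta\eta))$. Running times count queries and operations on real numbers.

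\subsection{Algorithm Description, Correctness Result and Variations}

Algorithm~\ref{alg:detect} is the new detection step. It builds a decreasing sequence of caps and returns a point of the last one. Each cap comes from the local search in Algorithm~\ref{alg:climb}, run at a scale $\tau$ with hyperplanes whose normals lie in a subspace $S$. In the general setting $\textsc{Subspace}(\tau)=\R^m$. In the Euclidean setting it is given by Lemma~\ref{lem:sub}.

\begin{algorithm}[t]
\caption{Detection step}\label{alg:detect}
\begin{algorithmic}
\STATE {\bf Input:} the list $A$, a direction $u\in D$, the oracle accuracy $\eta$
\STATE $\hat\rho\gets\min_{x\in A}\ip{u}{\orc(u)-x}$ (or $2$ if $A$ is empty);\quad $\alpha\gets\hat\rho/8$;\quad $\tau\gets\alpha/4$
\WHILE{$\tau\ge3\mu\eta$}
\STATE $S\gets\textsc{Subspace}(\tau)$;\quad $d\gets\dim S$;\quad $\alpha'\gets\tau/(4000d^3)$
\STATE {\bf if} $\alpha'<\eta$ {\bf then} leave the loop
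\STATE $(u',\Delta)\gets\textsc{Climb}(u,S,\tau)$
\STATE {\bf if} $\Delta\le\alpha/2$ {\bf then} \emph{accept}: $(u,\alpha,\tau)\gets(u',\alpha',\alpha'/4)$ {\bf else} $\tau\gets\tau/2$
\ENDWHILE
\STATE Append $\orc(u)$ to $A$.
\end{algorithmic}
\end{algorithm}

The state of \textsc{Climb} consists of an oracle answer $x$ and a basis $v_1,\dots,v_d\in D\cap S$ of $S$. With each $v_i$ we store an answer $y_i$ to the query $v_i$. Put $\lambda=d/\tau$ and $\delta=1/(18d)$, and define the \emph{slacks}
\[
s_i(y)=\ip{v_i}{y_i-y}+2\tau .
\]
The linear coordinates $\xi_i$ on $S$, and the vectors $c(a)$ for positive weights $a\in\R^d$, are defined by
\[
v=\sum_i\xi_i(v)\frac{v_i}{s_i(x)},\qquad
c(a)=\lambda u+\sum_i\frac{a_iv_i}{s_i(x)},\qquad Z(a)=\lambda+\sum_i\frac{a_i}{s_i(x)} .
\]
The slacks $s_i(x)$ are positive by \eqref{eq:slack} below, so $c(a)/Z(a)$ is a convex combination of points of $D$.

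To choose the first basis, let $v_0$ be the center of a ball of $S$ of radius $\beta$ contained in $D$. Take an orthonormal basis $q_i$ of $S$ with $\ip{v_0}{q_i}\ge0$, and set $v_i=v_0+\beta q_i$. Determinants are computed in this orthonormal basis. Initially $|\det(v_1,\dots,v_d)|=\beta^d(1+\sum_i\ip{v_0}{q_i}/\beta)\ge\beta^d$.

\begin{algorithm}[t]
\caption{$\textsc{Climb}(u,S,\tau)$}\label{alg:climb}
\begin{algorithmic}
\STATE {\bf Initialize:} $x\gets x_0\gets\orc(u)$;\quad $v_i\gets v_0+\beta q_i$ and $y_i\gets\orc(v_i)$ for $i\le d$
\STATE 1. {\bf Move.} For each of the $2d$ vectors $a=\one\pm\delta e_i$, compute $y=\orc(c(a)/Z(a))$.
\STATE \quad If some answer has $\ip{c(a)}{y-x}\ge2\delta^2$, set $x\gets y$ and repeat step 1.
\STATE 2. {\bf Swap.} Use Lemma~\ref{lem:swap} to look for $i$, $v\in D\cap S$ and $y=\orc(v)$ with
\STATE \quad $|\xi_i(v)|\ge2(\ip v{y-x}+2\tau)$. If they are found, set $(v_i,y_i)\gets(v,y)$ and go to step 1.
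\STATE 3. {\bf Return} $u'=c(\one)/Z(\one)$ and $\Delta=\ip u{x_0-x}$.
\end{algorithmic}
\end{algorithm}

\begin{lem}\label{lem:sub}
In the Euclidean setting, let $3\mu\eta\le\tau\le1$. With $O(m^2L)$ queries, or passes over the list, we can find a subspace $S\ne\{0\}$ such that every point of $K$ is within $\tau$ of $S$. If $K$ is $(r,\eps)$-separable, $\eps\ge\eta$ and $\tau\ge12\mu r\eps$, then $\dim S\le r$.
\end{lem}
\begin{proof}
We use a volume argument familiar from rank-revealing factorizations \citep{gu}. Let $\theta=\tau/(3\mu)\ge\eta$. Keep a set $F$ of vectors, initially empty, with span $S$. Delete a member of $F$ whenever it is within $\theta$ of the span of the others. When there is nothing to delete, add a candidate at distance more than $2\theta$ from $S$, and stop if there is none. The candidates are the listed points if there is a list. Otherwise they are the answers to $\pm q$, where $q$ runs over an orthonormal basis of $S^\perp$.

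The volume of the parallelepiped spanned by $F$, divided by $\theta^{|F|}$, starts at $1$ and is at most $\theta^{-m}$. A deletion does not decrease it and an addition at least doubles it. So there are $O(mL)$ additions. At the end, listed points are within $2\theta$ of $S$. Without a list we have $h(\pm q)\le3\theta$ for every $q$, so $K$ is within $3\theta\sqrt m=\tau$ of $S$. If $F$ is empty, we return any line.

Suppose the final set has $r+1$ distinct members. Each is within $2\eps$ of $\spn W$, and their projections onto $\spn W$ are linearly dependent. Scale a dependence so that its largest coefficient in absolute value is $1$. The corresponding member is within $2(r+1)\eps\le\theta$ of the span of the others, so it would have been deleted.
\end{proof}

For the next three lemmas fix a call of \textsc{Climb}. Thus $\tau\le1/16$ and $\eta\le\alpha'=\tau/(4000d^3)$. Put $\Lambda=\log(4/(\beta\tau))\le L$. Every $\alpha'$-admissible point $y$, and in particular every oracle answer, satisfies
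\begin{equation}\label{eq:slack}
s_i(y)\ge2\tau-\eta-\alpha'\ge\tau .
\end{equation}
Hence $Z(a)\le3d/\tau$ for $a=\one$ and for $a=\one\pm\delta e_i$. Now let $c=Zv$ with $v\in D$ and $0<Z\le3d/\tau$. Since $Z\alpha'\le\delta^2/4$,
\begin{equation}\label{eq:opt}
\ip c{y-z}\ge-\delta^2/2\qquad\text{for all $y\in\capp(v,\alpha')$ and all $\alpha'$-admissible $z$.}
\end{equation}

\begin{lem}\label{lem:swap}
Step 2 of \textsc{Climb} can be carried out with $O(d^3\Lambda)$ queries in such a way that, if no swap is found, then
\begin{equation}\label{eq:span}
|\xi_i(v)|\le3\,(g(v,x)+2\tau)\qquad\text{for all $i\le d$ and all $v\in D\cap S$.}
\end{equation}
\end{lem}
\begin{proof}
For each $i$ and each sign $\sigma$, consider the convex function
\[
f(v)=2(g(v,x)+\eta+2\tau)-\sigma\xi_i(v)
\]
on $D_S=D\cap S$, and let $T=\{v\in D_S:f(v)\le0\}$. Run the central-cut ellipsoid method \citep{gls}, starting from the unit ball of $S$. (For $d=1$ this is bisection.) A center outside $D$ is cut off by the separation routine. At a center $v\in D$ we query $y=\orc(v)$. Since $y$ is $\eta$-admissible, the affine function
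\[
\ell(v')=2(\ip{v'}{y-x}+2\tau)-\sigma\xi_i(v')
\]
satisfies $\ell\le f$ on $D_S$. If $\ell(v)\le0$, we have found a swap. Otherwise the cut $\ell(v')\le\ell(v)$ retains $T$; if $\ell$ is constant, then $T$ is empty and we stop. After $O(d^2\Lambda)$ cuts, the ellipsoid has smaller volume than a ball of radius $\beta\tau/16$. It therefore suffices to show that if \eqref{eq:span} fails for $i$, then for one of the two signs $T$ contains a ball of this radius.

Let $M=\max_{D_S}|\xi_i|$, and note that $2(g(v,x)+\eta+2\tau)<5$ on $D_S$. If $M\ge10$, choose $v^*\in D_S$ and $\sigma$ with $\sigma\xi_i(v^*)=M$. On $\frac34v^*+\frac14D_S$ we have $\sigma\xi_i\ge M/2\ge5$, so this set lies in $T$. If $M<10$, then $f\le15$ on $D_S$. Choose $v^*$ and $\sigma$ with $\sigma\xi_i(v^*)>3(g(v^*,x)+2\tau)$. Then
\[
f(v^*)<2\eta-2\tau-g(v^*,x)\le3\eta-2\tau\le-\tau .
\]
By convexity, $(1-\frac\tau{16})v^*+\frac\tau{16}D_S\subseteq T$. In both cases $T$ contains the required ball.
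\end{proof}

\begin{lem}\label{lem:climb}
\textsc{Climb} stops after $O(d^4\Lambda^2)$ queries, and $\Delta\le\Lambda\tau$. If $K$ is $(r,\alpha')$-separable, then also $\Delta\le8r\tau$.
\end{lem}
\begin{proof}
Consider the potential
\[
\Psi=\lambda\ip ux+\Phi,\qquad\Phi=\log|\det(v_1,\dots,v_d)|-\sum_i\log s_i(x).
\]
A swap multiplies the absolute determinant by $|\xi_i(v)|/s_i(x)$ and replaces $s_i(x)$ by $\ip v{y-x}+2\tau$. So it raises $\Psi$ by at least $\log2$.

For a move from $x$ to $y$ with weights $a$, put $t_i=s_i(y)/s_i(x)>0$. Then $1-t_i=\ip{v_i}{y-x}/s_i(x)$. The inequality $-\log(a_it_i)\ge1-a_it_i$ can be written as
\[
-\log t_i\ge a_i(1-t_i)+(\log a_i+1-a_i).
\]
The last bracket vanishes for all but one index, and there it is at least $-\delta^2$. Summing over $i$ shows that $\Psi$ rises by at least $\ip{c(a)}{y-x}-\delta^2\ge\delta^2$.

Initially $\Phi\ge d\log(\beta/4)$. At all times $\Phi\le d\log(1/\tau)$, by Hadamard's inequality and \eqref{eq:slack}. So $\Phi$ rises by at most $d\Lambda$ in total. Since $\Psi$ never decreases, $\lambda\Delta\le d\Lambda$, that is, $\Delta\le\Lambda\tau$. Also $\ip ux\le\ip u{x_0}+2\eta$, so $\Psi$ rises by at most $d\Lambda+1$. There are thus $O(d^3\Lambda)$ moves and $O(d\Lambda)$ swaps, and the query bound follows from Lemma~\ref{lem:swap}.

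Finally, let $W$ witness $(r,\alpha')$-separability. Consider a move from $x$ to $y$ with $\ip uy<\ip ux$, and write its vector as $c=c(a)=\lambda u+b$. By \eqref{eq:slack}, every $\alpha'$-admissible point $z$ satisfies
\begin{equation}\label{eq:b}
\ip b{z-x}=\sum_ia_i\Big(1-\frac{s_i(z)}{s_i(x)}\Big)\le d+\delta .
\end{equation}
Since $\ip c{y-x}\ge0$, the move lowers $\ip ux$ by at most $(d+\delta)/\lambda\le2\tau$.

We claim that the move starts near the level of a point of $W$. Let $c'=\frac\lambda2u+b$, and choose $w\in W$ in the cap of depth $\alpha'$ in the direction $c'/(Z(a)-\lambda/2)\in D$. Put $\zeta=\frac\lambda2\ip u{w-x}$. By \eqref{eq:opt} we have $\ip{c'}{w-x}\ge-\delta^2/2$, so \eqref{eq:b} gives $\zeta\ge-3d/2$. Using \eqref{eq:b} for $y$, and then \eqref{eq:opt} for $c$,
\[
d+\delta\ \ge\ \ip c{y-x}\ \ge\ \ip c{w-x}-\delta^2/2\ =\ \zeta+\ip{c'}{w-x}-\delta^2/2\ \ge\ \zeta-\delta^2 .
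\]
Hence $\zeta\le3d/2$ as well, and $|\ip u{w-x}|\le3\tau$. So the interval $[\ip uy,\ip ux]$ lies in $[\ip uw-5\tau,\ip uw+3\tau]$. The intervals of all such moves cover the net descent $\Delta$, and they lie in the union of $r$ intervals of length $8\tau$.
\end{proof}

The next lemma is the central fact. It makes no assumption on the shape of $K$.

\begin{lem}[Isolation]\label{lem:iso}
Let $(u',\Delta)$ be the output of \textsc{Climb}. Any two points $w,w'\in\capp(u',\alpha')$ satisfy
\begin{align}
g(u,w)&\le\Delta+2\tau,\label{eq:nest}\\
g(v,w')&\le3\,g(v,w)+16\tau\qquad\text{for all }v\in D.\label{eq:iso}
\end{align}
\end{lem}
\begin{proof}
Consider the final state. Let $a=\one\pm\delta e_i$, and let $y$ be the answer obtained for $a$ in the last execution of step 1. No move was made, so \eqref{eq:opt} gives
\[
\ip{c(a)}{w-x}\le\ip{c(a)}{y-x}+\delta^2/2\le5\delta^2/2 .
\]
Since $w\in\capp(u',\alpha')$, inequality \eqref{eq:opt} also gives $\ip{c(\one)}{w-x}\ge-\delta^2/2$. Subtracting, and using both signs, we get
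\begin{equation}\label{eq:box}
|\ip{v_i}{w-x}|\le3\delta\,s_i(x)\qquad\text{for all }i\le d .
\end{equation}
It follows that $\lambda\ip u{w-x}\ge-\delta^2/2-3d\delta\ge-1$. Therefore
\[
g(u,w)=g(u,x_0)+\Delta+\ip u{x-w}\le\eta+\Delta+\tau,
\]
which proves \eqref{eq:nest}.

For $v\in D\cap S$, inequalities \eqref{eq:span} and \eqref{eq:box} yield
\[
|\ip v{w-x}|\le3\delta\sum_i|\xi_i(v)|\le9d\delta\,(g(v,x)+2\tau)=\tfrac12(g(v,x)+2\tau).
\]
So $g(v,w)+2\tau$ lies between $\frac12$ and $\frac32$ times $g(v,x)+2\tau$. The same holds for $w'$, and hence $g(v,w')\le3g(v,w)+4\tau$. This proves \eqref{eq:iso} when $S=\R^m$.

Otherwise we are in the Euclidean setting. Let $\bar v$ be the projection of $v\in B$ onto $S$. The set $K$ is within $\tau$ of $S$, and $w,w'$ are within $2\tau$ of $S$. So replacing $v$ by $\bar v$ changes each of $g(v,w)$ and $g(v,w')$ by at most $3\tau$. The additive term becomes at most $3\tau+9\tau+4\tau=16\tau$.
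\end{proof}

These lemmas give the correctness result.

\begin{thm}\label{thm:main}
Each iteration of Algorithm~\ref{alg:detect} uses $O(m^4L^3)$ queries and polynomial time. There is an absolute constant $C$ for which the following holds in every run, whatever directions are supplied. For all $r\ge1$ and $\eps\in[\eta,1]$ such that $K$ is $(r,\eps)$-separable, at most $r$ iterations have margin greater than $\Gamma\eps$, where
\[
\Gamma=C\,k^4(k^2+\mu)\,N,\qquad N=\min\Big\{8r,\ \log\frac4{\beta\eps}\Big\}.
\]
\end{thm}
\begin{proof}
Each pass through the loop at least halves $\tau$, so there are $O(L)$ passes. The cost follows from Lemmas~\ref{lem:sub} and~\ref{lem:climb}. Now fix $r$, $\eps$ and a witness $W$, and set
\[
\tau^*=4000\,k(k^2+\mu)\,\eps,\qquad E=256000\,k^3N\tau^* .
\]
Note that $N\ge1$. We prove the theorem with $\Gamma\eps=2E$.

\emph{Scales above $\tau^*$.} Suppose a pass has $\tau\ge\tau^*$. Then $\tau\ge3\mu\eta$, and $d\le k$ by Lemma~\ref{lem:sub} (or trivially, if $k=m$). Hence $\alpha'\ge\eps\ge\eta$, and the loop is not left. By Lemma~\ref{lem:climb}, $\Delta\le N\tau$. So the pass is accepted if $\tau\le\alpha/(2N)$.

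\emph{The sequence of caps.} Fix an iteration. Let $(u_0,\alpha_0)$ be the initial value of $(u,\alpha)$, and let $(u_j,\alpha_j)$ be its value after the $j$th acceptance. Let $\tau_j$ and $d_j$ be the scale and dimension of that accepted pass. We have $\Delta\le\alpha_{j-1}/2$ and $\tau_j\le\alpha_{j-1}/4$, so \eqref{eq:nest} gives
\[
\capp(u_j,\alpha_j)\subseteq\capp(u_{j-1},\alpha_{j-1}).
\]
If any pass is accepted, then the last depth is at least $\eta$, and the appended point $x$ lies in all these caps.

Suppose $\alpha_j\ge4N\tau^*$. The scales tried next are $\alpha_j/4,\alpha_j/8,\dots$, and the first of them that is at most $\alpha_j/(2N)$ is at least $\alpha_j/(4N)\ge\tau^*$. By the previous paragraph on scales, there is another acceptance, and it has $\tau_{j+1}\ge\tau^*$.

\emph{Assigning an anchor.} Let the iteration have direction $u=u_0$ and margin $\rho>2E$. Since $|\hat\rho-\rho|\le\eta$, we have $4N\tau^*\le\alpha_0\le\rho/6$. The sequence of caps is finite, so there is a first index $j\ge1$ with $\alpha_j<4N\tau^*$. For this index $\tau_j\ge\tau^*$, and therefore
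\[
d_j\le k,\qquad\alpha_j\ge\eps,\qquad16\tau_j=64000\,d_j^3\alpha_j\le E .
\]
Because $\alpha_j\ge\eps$, the cap $\capp(u_j,\alpha_j)$ contains a point $w\in W$. Assign $w$ to the iteration. The nesting of the caps and \eqref{eq:iso} give
\begin{equation}\label{eq:assign}
g(u,w)\le\rho/6,\qquad g(v,x)\le3g(v,w)+E\quad\text{for all }v\in D .
\end{equation}

\emph{Counting.} Suppose the same $w$ is assigned to a later iteration, with direction $\tilde u$ and margin $\tilde\rho>2E$. At that time $x\in A$. Applying the second part of \eqref{eq:assign} to the earlier iteration and the first part to the later one,
\[
\tilde\rho\le g(\tilde u,x)\le3g(\tilde u,w)+E\le\tilde\rho/2+E<\tilde\rho .
\]
This is impossible. So the assignment is injective, and at most $|W|\le r$ iterations have margin greater than $2E$.
\end{proof}

{\bf Remarks}: (1) In the Euclidean setting $\Gamma=O(r^7+r^5\mu)$. (2) The appended points are oracle answers, so they are actual columns whenever the oracle returns columns. (3) In general, exterior directions cannot be found with few queries. Add to the cross-polytope $\conv\{\pm e_i\}$ the point $(m+1)s/m^2$, where $m\ge3$ and $s\in\{\pm1\}^m$ is hidden. This point is $m^{-3/2}$ away from the cross-polytope. It is optimal for a query $v\ne0$ only if $\ip vs>(m-1)\|v\|_\infty$, which forces $s=\mathrm{sign}(v)$. So each query tests at most one of $2^m$ possibilities.

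\medskip
{\bf A variation for known noise}: If $r$ and $\eps$ are known, a single scale is enough. Call \textsc{Climb} once, with $\tau=\tau^*$ and $S=\textsc{Subspace}(\tau^*)$, and append $x=\orc(u')$. Then at most $r$ iterations have margin greater than
\begin{equation}\label{eq:known}
\Gamma_0\eps:=32N\tau^*=O\big(k(k^2+\mu)N\big)\,\eps .
\end{equation}
Indeed, if $\tau^*>1/16$, no margin is this large. Otherwise assign to the iteration a point $w\in W\cap\capp(u',\alpha')$. Lemmas~\ref{lem:climb} and~\ref{lem:iso} give $g(u,w)\le3N\tau^*$ and $g(v,x)\le3g(v,w)+16\tau^*$ for all $v\in D$. A later iteration that is assigned the same $w$ therefore has margin at most $25N\tau^*$.

\medskip
{\bf Exterior Point Selection}: Let $\err(A)=\max_{v\in D}\min_{x\in A}g(v,x)$. For $D=B$ this is the largest distance from a point of $K$ to $\conv(A)$. Let $A_r$ be the list after $r$ iterations. One of the first $r+1$ iterations has margin at most $\Gamma\eps$, and $\err$ never increases. So if every supplied direction has margin at least $\err(A)/2$, then $\err(A_r)\le2\Gamma\eps$ whenever $K$ is $(r,\eps)$-separable and $\eps\in[\eta,1]$. In this sense each prefix competes with the best polytope having the same number of vertices.

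For NMF we state the result in a form that ignores the scaling of the columns. For $X\in\R_+^{m\times n}$ with non-zero columns $X_j$, and for a set $A$ of columns, let
\[
\sigma(A)=\max_j\frac{\dist(X_j,\cone(A))}{\|X_j\|},\qquad\sigma_r^*=\min_{|A|\le r}\sigma(A).
\]

\begin{cor}\label{cor:nmf}
Given $X$ and $\eta\in(0,1]$, one can order the columns in time polynomial in $m$, $n$ and $\log(1/\eta)$ so that, for every $r$, the first $r$ columns satisfy $\sigma(A_r)\le O(r^8)(\sigma_r^*+\eta)$.
\end{cor}
\begin{proof}
Choose the unit vector $p$ that maximizes $\min_j\ip p{X_j}/\|X_j\|$, and call this minimum $1/\kappa$. The vector $p$ points to the shortest element of the convex hull of the normalized columns, so it is found by a convex quadratic program. Put $Y_j=X_j/(\kappa\ip p{X_j})$ and $K=\conv\{Y_j\}$. Then $\ip p{Y_j}=1/\kappa\le\|Y_j\|\le1$. In each iteration, supply the direction of the longest residual of the points $Y_j$ with respect to $\cone(A)$. The margin is then at least $\sigma(A)/\kappa$. Stop after $n$ iterations or when all residuals vanish, remove repetitions, and list the remaining columns in any order.

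Fix $r$. We may assume $\sigma_r^*\le1/(4\sqrt r)$, since $\sigma\le1$ always. Let $A^*$ attain $\sigma_r^*$. A convex combination of at most $r$ non-negative unit vectors has norm at least $1/\sqrt r$. Hence some unit vector $p'$ has inner product at least $1/\sqrt r$ with each normalized column of $A^*$. Every normalized column of $X$ is within $\sigma_r^*$ of a non-negative combination of these, and the weights of that combination sum to at least $1-\sigma_r^*$. Its inner product with $p'$ is thus at least $(1-\sigma_r^*)/\sqrt r-\sigma_r^*\ge1/(2\sqrt r)$. So $\kappa\le2\sqrt r$.

Next write $Y_j=t\bar y+z$, where $t\ge0$, $\|z\|\le\sigma_r^*$, and $\bar y$ is a convex combination of the points $Y_i$ from $A^*$. Taking inner products with $p$ gives $|t-1|\le\kappa\sigma_r^*$, so $\|Y_j-\bar y\|\le2\kappa\sigma_r^*$. Hence $K$ is $(r,\eps)$-separable for $\eps=\max\{2\kappa\sigma_r^*,\eta\}\le1$. Theorem~\ref{thm:main} with $\mu=1$ now gives $\sigma(A_r)\le\kappa\Gamma\eps=O(r^8)(\sigma_r^*+\eta)$.
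\end{proof}

\subsection{Implicit Data and Learning from Samples}

When the columns cannot be listed, we can draw exterior points from the distribution on which the hull will be used. The anchors may have probability zero under this distribution.

\begin{cor}\label{cor:sample}
Let $K$ be $(r,\eps)$-separable, with $r$ and $\eps\in[\eta,1]$ known. Let $\pi$ be any distribution on $D$, and let $\gamma\in(0,1/2)$. From $O((r/\gamma)\log(r/\gamma))$ samples, and in polynomial time, one can find a set $A$ of at most $r$ oracle answers such that, with probability at least $1-\gamma$,
\[
\pi\big\{v:\ \min_{x\in A}g(v,x)>(\Gamma_0+2)\eps\big\}\le\gamma .
\]
In the Euclidean setting the same holds for a distribution on points $y\in K$, with $\dist(y,\conv(A))$ in place of the minimum.
\end{cor}
\begin{proof}
If $\Gamma_0\eps\ge2$, any single answer will do. Otherwise use the variation for known noise, and start with one iteration from an arbitrary direction. Then draw samples $v$, and run an iteration from $v$ whenever the estimated margin $\hat\rho$ exceeds $\Gamma_0\eps+\eta$. For a sampled point $y$, use its distance from $\conv(A)$ as the estimate and its normalized residual as the direction. Stop when $\lceil\gamma^{-1}\log(r/\gamma)\rceil$ consecutive samples cause no iteration. Every iteration has margin greater than $\Gamma_0\eps$, so by \eqref{eq:known} there are at most $r$ of them. Each of the at most $r$ lists $A$, if it violates the conclusion, survives its samples with probability at most $\gamma/r$.
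\end{proof}

The oracle can also be simulated from noisy function values. We use the following result of \citet[Corollary~1]{belloni}. Let $D\subset\R^m$ be a convex body, given by a membership test, with known inner and outer balls whose radii differ by a factor $O(\sqrt m)$. Let $\phi$ be convex and Lipschitz on $D$, and suppose we can evaluate a function that is uniformly within $\eps$ of $\phi$. Then a randomized algorithm finds $v\in D$ with $\mathbb E\,\phi(v)\le\min_D\phi+m\eps$. Its cost is polynomial in $m$ and in the logarithms of $1/\eps$ and of the Lipschitz constant. By Markov's inequality, the best of $O(\log(1/\gamma'))$ runs is within $4m\eps$ of the minimum with probability at least $1-\gamma'$.

\begin{cor}\label{cor:affine}
Let $f(z)=\max_{i\le r}(\ip{a_i}z+b_i)$ on the unit ball of $\R^n$, where $\|(a_i,b_i)\|\le1$. Let $r$ and $\eps,\gamma\in(0,1/2)$ be given. Suppose we can evaluate a function $F$ with $|F-f|\le\eps$ on the ball, and can sample from an arbitrary distribution $\pi$ on the ball. In time polynomial in $n$, $r$, $1/\gamma$ and $\log(1/\eps)$, we can find a maximum $\hat f$ of at most $r$ affine functions such that, with probability at least $1-2\gamma$,
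\[
\pi\big\{z:\ |\hat f(z)-f(z)|>C'n^4\eps\log(1/\eps)\big\}\le\gamma .
\]
Here $C'$ is an absolute constant.
\end{cor}
\begin{proof}
Let $m=n+1$, $K=\conv\{(a_i,b_i)\}$ and $D=\{\frac t2(z,1):0\le t\le1,\ \|z\|\le1\}$. The body $D$ contains a ball of radius $1/8$. Since $h(\frac t2(z,1))=\frac t2f(z)$, we can evaluate a function $\hat h$ with $|\hat h-h|\le\eps$ on $D$. We simulate an oracle of accuracy $\eta=7m\eps$. We may assume $\eta\le1$, since otherwise $\hat f=0$ suffices.

Given a query $u$, run the ellipsoid method on $y\in B$. If the center $y$ is outside $B$, cut it off. If $\ip uy<\hat h(u)-2\eps$, keep the halfspace $\ip u\cdot\ge\ip uy$. Otherwise use the quoted result to find $v\in D$ that minimizes the convex function $g(\cdot,y)$ to within $4m\eps$. If $\ip vy>\hat h(v)+2\eps$, keep the halfspace $\ip v\cdot\le\ip vy$. If not, return $y$. In that case $g(u,y)\le3\eps$ and $\min_Dg(\cdot,y)\ge-(4m+3)\eps$, so $y\in\capp(u,\eta)$.

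Let $w\in K$ be optimal for $u$. Every cut retains $(w+\eps B)\cap B$, which contains a ball of radius $\eps/2$. So a point is returned within $O(m^2\log(1/\eps))$ steps. We choose $\gamma'$ so that, with probability at least $1-\gamma$, all the polynomially many minimizations in the whole run succeed.

Now apply Corollary~\ref{cor:sample} in the general setting, with noise level $\eta$ and the directions $\frac12(z,1)$ for $z\sim\pi$. Put $\hat f(z)=\max_{x\in A}\ip{(z,1)}x$. By admissibility, $\hat f\le f+2\eta$ everywhere. Outside a set of measure $\gamma$ we have $\hat f\ge f-2(\Gamma_0+2)\eta$, and $\Gamma_0=O(m^3\log(1/\eps))$.
\end{proof}

{\bf Intersections of halfspaces}: Let $P=\{z\in\R^n:f(z)\le1\}$ be bounded, where $f(z)=\max_{i\le r}\ip{a_i}z$ and $\|a_i\|\le1$. Suppose membership queries are answered by a fixed rule that may be wrong within distance $\eps$ of the boundary of $P$. Wrong answers occur only where $|f-1|\le\eps$. Hence, for $v\in B$, bisection over the queries $v/t$ with $0<t\le1$ finds $f(v)$ to within $2\eps$. The proof above, with $D=B$ and the directions $z/\|z\|$, then learns an intersection of at most $r$ halfspaces. It classifies correctly all points with $|f(z)-1|>C'n^4\eps\log(1/\eps)\|z\|$, apart from a set of measure $\gamma$. \citet{kwek} learn any number of halfspaces from exact queries, and \citet{bcgs} learn two from unreliable ones. We allow any number with unreliable queries, but we exempt a wider band around the boundary than the model of \citet{bcgs} does.

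\section{Worst-case Instances}

\subsection{The original detection step}

Let $R_i$ be the residual of $X_i$ after projection onto the current cone. \xray{} picks $i$ with $R_i\ne0$ and adds the column that maximizes $\ip{R_i}{X_j}/\ip\one{X_j}$. The rule \emph{rand} picks $i$ uniformly, \emph{max} maximizes $\|R_i\|$, and \emph{dist} maximizes $\|(R_i^TX)_+\|$. We let the algorithm continue past $r$ iterations. In the next theorem, distances refer to columns scaled to have sum one.

\begin{thm}\label{thm:xray}
Let $r=4q+1$ with $q\ge2$, let $\eps>0$, and fix one of these three rules. There is a non-negative matrix whose columns are all within $\eps$ of the convex hull of $r$ of them, and each of these $r$ is at distance $\Omega(r^{-2})$ from the hull of the other $r-1$. On this matrix, throughout the first $\binom{2q}q$ iterations of \xray, some column is at distance $\Omega(r^{-2})$ from the current cone. For \emph{rand} this holds with probability at least $0.99$.
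\end{thm}
\begin{proof}
Use the coordinates $0,1,\dots,2q$, and write $I=\{1,\dots,2q\}$. Let $\nu=1/(20q^2)$, $\nu<\nu'\le2\nu$ and $b=2q\,e_0-\one_I$. Consider the following vectors, each of which has sum one:
\[
e_j\ \ (0\le j\le2q),\qquad t_j=e_j+\nu b\ \ (j\in I),\qquad y_J=\tfrac1q\one_J+\nu'b\ \ (J\subset I,\ |J|=q).
\]
The columns are their images under $Tx=x+2\nu\ip\one x\one$. These images are non-negative and have a common sum, which lies in $[1,9/8]$. Moreover
\[
\ip{Tx}{Tx'}=\ip x{x'}+\ell\ip\one x\ip\one{x'},\qquad\ell=4\nu+4(2q+1)\nu^2\le0.3/q^2 .
\]
In particular, $T$ does not shrink distances.

The anchors are the $e_j$ and the $t_j$. The functional $x_j$ separates $e_j$ from the other anchors, and $-\sum_{i\in I\setminus\{j\}}x_i$ separates $t_j$, in each case by a distance of at least $\nu$. As $\nu'\to\nu$, the vector $y_J$ tends to the average of the $t_j$ with $j\in J$. We take $\nu'$ close enough to $\nu$ that the noise is at most $\eps$.

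\emph{First phase.} Suppose the selected vectors are the $e_i$ with $i\in A$, and the exterior point is $e_j$ with $j\notin A$. Let $\theta=\ell/(1+\ell|A|)$ and $z=e_j-\theta\one_A$. For $x$ of sum one,
\[
\ip{Tz}{Tx}=\theta+\psi(x),\qquad\psi(x)=x_j-\theta\sum_{i\in A}x_i .
\]
This inner product vanishes on the selected vectors, so $Tz$ is the residual, and \xray{} maximizes $\psi$. We have $\psi(e_j)=1$ and, if $j\ge1$, $\psi(t_j)\le1-\nu+2q\ell\nu<1$. Every other vector has $\psi\le\frac12+2q\ell\nu'<1$. So $e_j$ is selected.

\emph{Second phase.} Suppose the selected vectors are all the $e_i$ and some of the $y_{J'}$, but not $y_J$. Put $\bar J=I\setminus J$, $\theta=\ell q\nu'/(1+\ell(q+1))<\nu'$ and $z=\theta\one_{J\cup\{0\}}-\nu'\one_{\bar J}$. Then $\ell\ip\one z=-\theta$, and therefore
\[
\ip{Tz}{Tx}=(\nu'+\theta)\,\psi(x),\qquad\psi(x)=-\sum_{i\in\bar J}x_i .
\]
The vector $y_J-z$ is non-negative and supported on $J\cup\{0\}$. So it lies in the current cone, and $\psi$ vanishes on it. Also $\psi(e_i)\le0$, and $\psi(y_{J'})\le\nu'q-1/q<0$ for $J'\ne J$. These are the optimality conditions for projection onto a cone. Hence the residual of $Ty_J$ is $Tz$, whose norm is at least $\nu\sqrt q$. Finally $\psi(y_J)=\nu'q>\nu q\ge\psi(t_j)$ for all $j$. So if $y_J$ is the exterior point, then $y_J$ is selected.

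\emph{Forcing the order.} Suppose the rule prefers an unselected $e_j$ to any $y_J$, and an unselected $y_J$ to any $t_j$. Then \xray{} selects all the $e_j$, and afterwards the $\binom{2q}q$ vectors $y_J$ one at a time. Each $y_J$ has residual at least $\nu\sqrt q$ until it is selected, which proves the theorem.

Scaling or repeating columns does not affect the two phases. For \emph{max} and \emph{dist}, multiply the columns of types $e$, $y$, $t$ by $M$, $1$, $M^{-2}$. Under \emph{max}, the non-zero scores of the three types are $\Theta(M)$, $\Theta(1)$ and $O(M^{-2})$. Under \emph{dist}, the score of an exterior column lies between $\|R_i\|^2$ and $O(M)\|R_i\|$. So an unselected $e_j$ scores $\Omega(M^2)$, an unselected $y_J$ scores between $\Omega(1)$ and $O(M)$, and $t_j$ scores $O(1/M)$. A large $M$ therefore gives the required order. For \emph{rand}, take $M^2$, $M$ and $1$ copies of the columns of the three types. The order is then followed with probability tending to $1$ as $M\to\infty$.
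\end{proof}

\subsection{Dependence on the dimension}

For fixed $r$, Theorem~\ref{thm:main} has $\Gamma=O(\sqrt m)$ in the Euclidean oracle model. No efficient algorithm does much better. The proof hides a segment in a random direction, a standard device that is also used by \citet{bkk}.

\begin{thm}\label{thm:dim}
Consider any algorithm, possibly randomized, that appends one point of $B$ per iteration and makes at most $Q$ queries in its first iteration. Let $\eps=\sqrt{2\log(20(Q+1))/m}$, and assume $\eps\le1/2$. There is a $(2,\eps)$-separable set with an exact oracle, and a way to supply directions, such that with probability at least $0.9$ the first three iterations all have margin at least $1/2$.
\end{thm}
\begin{proof}
Let $K=\conv(\eps B\cup\{z,-z\})$ for a uniformly random unit vector $z$. This set is $(2,\eps)$-separable. When $|\ip vz|\le\eps\|v\|$, the oracle answers the query $v$ as it would for $\eps B$. Fix the random bits and run the first iteration on $\eps B$, with direction $e_1$. This produces at most $Q$ queries and a point $x_1$, none of which depends on $z$. For each of these $Q+1$ vectors $v$, the event $|\ip vz|>\eps\|v\|$ has probability at most $2e^{-m\eps^2/2}$. So with probability at least $0.9$ the run on $K$ is identical and $|\ip z{x_1}|\le1/2$.

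The first margin is $2$. Supply $z$ next, which has margin at least $1/2$. After $x_2$ is appended, supply whichever of $\pm z$ has non-positive inner product with $x_2$. This direction also has margin at least $1/2$. Averaging gives a fixed $z$ for which the probability over the random bits is at least $0.9$.
\end{proof}

Thus any guarantee of the form in Theorem~\ref{thm:main} needs $\Gamma=\Omega(\sqrt{m/\log m})$ when $Q$ is polynomial in $m$.

\section{Conclusions and Future Work}
The principle that each exterior point reveals a new anchor survives noise, with no assumption on conditioning, once ties are broken in the geometry that the data define near the current point. The dependence on $\eps$ is linear, and for fixed $r$ the dependence on $m$ is optimal up to a logarithmic factor. The exponent of $r$ and the absolute constants are large. We have not optimized them, and we make no claim about practical speed. It remains to find the best polynomial in the oracle model, to decide whether not knowing $\eps$ must cost anything, and to see whether a few moves of \textsc{Climb} already help on real data.

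\end{document}
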